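# Hilbert's theorem for sums of squares with values in a convex cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a proper cone in a finite dimensional real space. Call a $K$-valued form a sum of squares (SOS) if it is a sum of squares for some bilinear multiplication whose squares lie in $K$. For forms of degree at least four in at least two variables, we determine all cases in which every $K$-valued form is SOS. For binary quartics this happens exactly when $K$ is a symmetric cone. For binary forms of any fixed even degree at least six it happens exactly when $K$ is symmetric and has no factor of $3\times3$ octonionic matrices. For ternary quartics it happens exactly when $K$ is simplicial. There are no other cases. The classification extends to quadratic maps on irreducible real projective varieties with dense real points. We also characterize the individual multiplications for which every $K$-valued univariate polynomial is SOS: they are those that contain a faithful matrix representation of a Euclidean Jordan algebra with cone $K$.

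## 1 Introduction

Many shape constraints on a vector valued function $p$ have the form $p(x)\in K$ for all $x$, where $K$ is a convex cone. Convexity leads to the semidefinite cone, and a curvature bound leads to the second order cone. Papp, Collado and Alizadeh [16] (see also [15]) proposed to replace such a constraint by the requirement that $p$ be a sum of squares for a bilinear multiplication whose squares lie in $K$. Generalizing work of Nesterov [14] and of Kojima and Muramatsu [13], they proved that the new requirement is semidefinite representable, whichever multiplication is chosen.

The replacement is useful to the extent that it loses little, and in some classical cases it loses nothing.

1. (Scalar forms.) For $K=\mathbb R_+$, Hilbert [9] showed that it is exact precisely for quadratic forms, binary forms and ternary quartics. Blekherman, Smith and Velasco [3] explained this list by the varieties of minimal degree.
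2. (Matrix polynomials.) For the semidefinite cone it is exact in one variable and in every degree, by spectral factorization [19, 4]. This is the main application in [16].

These cases suggest asking which cones admit an exact sum of squares description at all. The failure of one multiplication says little, because another may succeed. For example, the Jordan product is not exact for the second order cone [12], whereas Clifford algebras give exact descriptions, as in Hildebrand's work on Lorentz-positive maps [10]. A negative answer has to exclude all multiplications at once.

In this paper we answer the question for every proper cone and every degree at least four. No smoothness, symmetry or algebraicity of the cone is assumed. Exactness for univariate quartics alone forces the cone to be homogeneous and self-dual, and conversely all such cones are exact for quartics. Degree six then separates the exceptional Jordan algebra from the others. In particular, the matrix factorization theorem has a converse, and it has no octonionic version.

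The positive result for cones without an octonionic factor follows quickly from matrix factorization, and we claim no novelty for it. The contributions are the necessity statements, both results on the octonionic cone, and the classification of exact multiplications. The closest related characterization that we know of is due to Aubrun, La Piana and Müller-Hermes [2]. They show that symmetric cones have a different factorization property, concerning positive maps on the cone over a square, and they prove the converse for strictly convex cones and in dimension at most five.

## 2 Characterization of Cones with Sum of Squares Descriptions

Let $B\ne0$ be a finite dimensional real space, and let $K\subset B$ be a *proper* cone: closed, convex, pointed and full-dimensional. Its dual cone is $K^*\subset B^*$. A *$K$-multiplication* is a bilinear map $\diamond\colon A\times A\to B$, with $A$ finite dimensional, such that $a\diamond a\in K$ for all $a$.

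Symmetrizing $\diamond$ does not change squares. If $\diamond$ is symmetric and $a\diamond a=0$, then $b\diamond b+2t\,a\diamond b\in K$ for all real $t$, so $a\diamond b=0$. We divide out these vectors $a$. Thus *we always assume that $\diamond$ is symmetric and that $a\diamond a=0$ only for $a=0$*. For $u\in\operatorname{int}K^*$, the form $\langle u,a\diamond b\rangle$ is then an inner product on $A$.

A form $p\colon\mathbb R^k\to B$ of degree $2n$ is *$\diamond$-SOS* if $p=\sum_i\psi_i\diamond\psi_i$ for some $A$-valued forms $\psi_i$ of degree $n$. It is *SOS* if it is $\diamond$-SOS for some $K$-multiplication, which may depend on $p$.

Let $\nu\colon\mathbb R^k\to\mathbb R^{N+1}$ list the monomials of degree $n$. Then

$$p\text{ is SOS}\iff p=g\circ\nu\ \text{ for a quadratic map } g\colon\mathbb R^{N+1}\to B\text{ with all values in }K. \tag{1}$$

Indeed, if $\psi_i=T_i\nu$ with $T_i$ linear, take $g(x)=\sum_iT_ix\diamond T_ix$. Conversely, let $\diamond$ be the polarization of $g$. In particular, sums of SOS forms are SOS, and every $K$-valued quadratic form is SOS.

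We identify binary forms of degree $2n$ with univariate polynomials of degree at most $2n$. Leading terms of squares cannot cancel. Hence, if all $K$-valued binary forms of some degree are SOS, the same is true in every smaller even degree.

A proper cone is *symmetric* if it is homogeneous and self-dual. Equivalently, it is the cone of squares of a Euclidean Jordan algebra; our reference for these is [5]. Every symmetric cone is a product of second order cones $\mathcal Q_r$, semidefinite cones over $\mathbb R$, $\mathbb C$ or $\mathbb H$, and copies of the *Albert cone* in the algebra $H_3(\mathbb O)$ of Hermitian $3\times3$ octonionic matrices. It is *special* if no Albert cone occurs, or equivalently, if its algebra embeds in the Jordan algebra $\mathbb S_m$ of real symmetric matrices for some $m$. A cone is *simplicial* if it is isomorphic to $\mathbb R^r_+$.

Our main theorem is the following.

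**Theorem 1.** *Let $K$ be a proper cone, $k\ge2$ and $n\ge2$. Every $K$-valued form of degree $2n$ in $k$ variables is SOS if and only if one of the following holds:*

*(a) $k=2$, $2n=4$, and $K$ is symmetric;*

*(b) $k=2$, $2n\ge6$, and $K$ is special symmetric;*

*(c) $k=3$, $2n=4$, and $K$ is simplicial.*

*In cases (b) and (c), and in case (a) when $K$ is special, one multiplication serves for all the forms.*

The proof is completed in Section 3 for $k=2$ and in Section 4 for $k\ge3$. We start with the easy part. A Euclidean Jordan algebra is always identified with its dual by the trace inner product. Its unit is $e$, its product is $\circ$, and $L(y)$ is multiplication by $y$.

**Proposition 2.** *Let $J$ be a Euclidean Jordan algebra with cone $K$, and let $\pi\colon J\to\mathbb S_m$ be an injective Jordan homomorphism. Define $\diamond$ on $\mathbb R^m$ by $\langle y,a\diamond b\rangle=a^\top\pi(y)b$. Then $\diamond$ is a $K$-multiplication, and every $K$-valued univariate polynomial is $\diamond$-SOS.*

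*Proof.* The map $\pi$ sends squares to positive semidefinite matrices, so $a\diamond a=\pi^*(aa^\top)\in K$. The inner product $\operatorname{tr}(\pi(x)\pi(y))$ on $J$ is associative, so the positive definite operator $\theta=\pi^*\pi$ commutes with every $L(y)$. Its eigenspaces are therefore ideals, and $\theta K=K$.

If $p$ is $K$-valued, then $\pi(\theta^{-1}p(t))$ is positive semidefinite for every $t$. Every such matrix polynomial equals $\sum_i\psi_i\psi_i^\top$ for some real polynomial vectors $\psi_i$ [4; 16, Corollary 8]. Applying $\pi^*$ gives $p=\sum_i\psi_i\diamond\psi_i$. □

### 2.1 Examples

**Example 1.** The polynomial $(1+t^2,\,1-t^2,\,2t)$ takes values in $\mathcal Q_3$. As noted in [12], it is not a sum of Jordan squares. It is, however, the square of $(1,t)$ for the multiplication with $a\diamond a=(a_1^2+a_2^2,\,a_1^2-a_2^2,\,2a_1a_2)$.

**Example 2.** Let $K=\{v\in\mathbb R^4_+\mid v_1+v_2=v_3+v_4\}$, the cone over a square, and let $p=(t^4,\,1,\,(t^2-1)^2,\,2t^2)$. As a binary form, each coordinate has only real zeros, so it has a unique positive semidefinite Gram form. In the variables $(x_0,x_1,x_2)=(1,t,t^2)$ these forms are $x_2^2$, $x_0^2$, $(x_2-x_0)^2$ and $2x_1^2$. They violate the linear equation of $K$. By (1), no multiplication makes $p$ a sum of squares.

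### 2.2 Completion along trees

Call a closed set $X\subset\mathbb{RP}^N$ *exact* if every quadratic map $\mathbb R^{N+1}\to B$ that is $K$-valued on $X$ agrees on $X$ with a quadratic map that is $K$-valued everywhere. Call it *$\diamond$-exact* if the latter map can always be chosen $\diamond$-SOS. Both properties are invariant under linear changes of coordinates. By (1), all $K$-valued binary forms of degree $2N$ are SOS if and only if the rational normal curve $\nu(\mathbb{RP}^1)\subset\mathbb{RP}^N$ is exact. The same holds for $\diamond$-SOS and $\diamond$-exact.

**Lemma 3.** *(a) If $X$ spans $\mathbb{RP}^N$ and is a Hausdorff limit of exact sets, then $X$ is exact. The same holds for $\diamond$-exact sets.*

*(b) If $X$ is exact and $W$ is a projective subspace spanned by $X\cap W$, then $X\cap W$ is exact in $W$.*

*Proof.* Fix $u\in\operatorname{int}K^*$ and $v_0\in\operatorname{int}K$. On $K$, the norm is bounded by a multiple of $\langle u,\cdot\rangle$. If $g$ is a $K$-valued quadratic map, then $\langle u,g\rangle$ is positive semidefinite. Hence a sequence of such maps is bounded as soon as it is bounded at $N+1$ vectors converging to a basis.

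These maps form a closed cone. So do the $\diamond$-SOS ones: they are a linear image of a semidefinite cone [16, Theorem 1], and in an orthonormal basis of $A$ the trace of any semidefinite preimage of $g$ equals the trace of $\langle u,g\rangle$.

(a) Let $X_j\to X$, and let $q$ be $K$-valued on $X$. For $\varepsilon>0$, the map $q_\varepsilon=q+\varepsilon\|x\|^2v_0$ is $K$-valued on $X_j$ for all large $j$. It agrees there with a map $g_j$ of the required kind. The $g_j$ are bounded, and any limit point agrees with $q_\varepsilon$ on $X$. Let $\varepsilon\to0$ and use boundedness again.

(b) Extend the given map $q$ from the linear space of $W$ to $\mathbb R^{N+1}$. By compactness, $q_\varepsilon+M\operatorname{dist}(x,W)^2v_0$ is $K$-valued on $X$ for large $M$. Apply exactness, restrict to $W$, and let $\varepsilon\to0$. □

For a tree $T$ on the vertices $0,\dots,N$, let $X_T\subset\mathbb{RP}^N$ be the union of the coordinate lines that correspond to its edges. Exactness of $X_T$ is a cone valued version of positive semidefinite matrix completion [7]. We obtain it from the classical degeneration of a rational curve to a tree of lines.

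**Lemma 4.** *If every $K$-valued binary form of degree $2N$ is SOS (respectively, $\diamond$-SOS), then $X_T$ is exact (respectively, $\diamond$-exact) for every tree $T$ with $N$ edges.*

*Proof.* Let $\mathcal X_N$ be the Hausdorff closure of the set of images of $\nu(\mathbb{RP}^1)$ under $GL_{N+1}(\mathbb R)$. By Lemma 3 it suffices to show that $X_T\in\mathcal X_N$. We add leaves one at a time, so it suffices to prove the following: if $x\in X\in\mathcal X_N$, then the union of $X$ with the line joining $x$ to a new coordinate point belongs to $\mathcal X_{N+1}$.

By approximation we may assume that $X$ is a curve. Parametrize it by $\gamma(t)$, where the coordinates of $\gamma$ form a basis of the polynomials of degree at most $N$ and $\gamma(0)$ represents $x$. For $\varepsilon>0$, the curve $[t\gamma(t):\varepsilon]$ is a rational normal curve in $\mathbb{RP}^{N+1}$. As $\varepsilon\to0$, it converges uniformly to $[\gamma(t):0]$ for $|t|\ge\delta$, including $t=\infty$. For $|t|\le\delta$ it stays within $O(\delta)$ of the new line. The points with $t=\lambda\varepsilon$ converge to $[\lambda\gamma(0):1]$. The Hausdorff limit is therefore the required union. □

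### 2.3 Binary quartics

We will construct a product on $B^*$ from an extremal moment problem. The next lemma shows that we need not verify the Jordan identity for it. Its proof follows standard lines in the theory of symmetric cones [5, Chapters I and III].

**Lemma 5.** *Let $C\subset V$ be a proper cone, and let $\circ$ be a commutative bilinear product on $V$ with a unit $u\in\operatorname{int}C$. Suppose that $y\circ y\in C$ for every $y\in V$, and that for every $c\in C$ there is a real $\lambda$ with $\lambda c-c\circ c\in C$. Then $C$ is symmetric.*

*Proof.* Let $c\in C$ and $v\in C^*$ satisfy $\langle c,v\rangle=0$. The hypotheses give $\langle c\circ c,v\rangle=0$. The quadratic form $\langle y\circ y,v\rangle$ is positive semidefinite, so $\langle y\circ c,v\rangle=0$ for all $y$.

A theorem of Schneider and Vidyasagar [18] states that $\exp(tT)C\subset C$ for all $t\ge0$ if $\langle Tc,v\rangle\ge0$ for all such pairs $c,v$. It applies to $T=\pm L(y)$. Hence every $L(y)$ belongs to the Lie algebra of $\operatorname{Aut}(C)$.

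The stabilizer of $u$ in $\operatorname{Aut}(C)$ is compact, since it preserves the order interval $[-u,u]$. Averaging over it gives an invariant functional $\tau\in\operatorname{int}C^*$. The commutator $[L(x),L(y)]$ annihilates $u$, so it belongs to the Lie algebra of the stabilizer. Therefore

$$\tau(x\circ(y\circ w))=\tau(y\circ(x\circ w)).$$

This says that every $L(w)$ is self-adjoint for the form $(x,y)=\tau(x\circ y)$. The form is positive definite. Indeed, if $x\circ x=0$, then $u+2tx=(u+tx)\circ(u+tx)\in C$ for all $t$, and $x=0$.

Let $G$ be the group generated by the operators $\exp L(y)$. It preserves $C$ and is closed under adjoints. So it also preserves the dual cone $C'\subset V$ of $C$ with respect to $(\cdot,\cdot)$. We have $u\in\operatorname{int}C'$, because $(u,c)=\tau(c)$. The map $y\mapsto\exp(L(y))u$ has the identity as its derivative at $0$, so the orbit $Gu$ is open.

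Let $\Omega$ be either $C$ or $C'$. In the order of $\Omega$, put

$$N_\delta(x)=\{y\mid(1+\delta)^{-1}x\le y\le(1+\delta)x\}\qquad(x\in\operatorname{int}\Omega).$$

For small $\delta$ we have $N_\delta(u)\subset Gu$, and hence $N_\delta(x)\subset Gu$ for all $x\in Gu$. If $y\in\operatorname{int}\Omega$ is in the closure of $Gu$, its neighborhood $N_\delta(y)$ contains some $x\in Gu$, and then $y\in N_\delta(x)\subset Gu$. By connectedness, $Gu=\operatorname{int}\Omega$. Thus $C=C'$, and $G$ is transitive on its interior. □

**Theorem 6.** *If every $K$-valued binary quartic is SOS, then $K$ is symmetric.*

*Proof.* Put $C=K^*$ and fix $u\in\operatorname{int}C$. Let $\mathcal P$ be the cone of triples $(\eta,\xi,\varphi)\in B^3$ with $\eta+2t\xi+t^2\varphi\in K$ for all $t\in\mathbb R$. Pair such triples with $(a,y,z)\in(B^*)^3$ by $\langle a,\eta\rangle+2\langle y,\xi\rangle+\langle z,\varphi\rangle$. The dual cone $\mathcal M$ consists of the finite sums

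$$\sum_i(c_i,\,t_ic_i,\,t_i^2c_i)+(0,0,c_\infty),\qquad c_i,c_\infty\in C,\quad t_i\in\mathbb R. \tag{2}$$

Let $\mathcal M_+$ consist of those sums in which all $t_i\ge0$. Both sets are closed, since each is generated by a compact set in an affine hyperplane that misses the origin.

For $\varphi\in\operatorname{int}K$ define

$$F_\varphi(\xi)=\min\{\langle u,\eta\rangle\mid(\eta,\xi,\varphi)\in\mathcal P\},\qquad Q(\varphi,y)=\min\{\langle z,\varphi\rangle\mid(u,y,z)\in\mathcal M\}.$$

The first problem is feasible because $(\varphi,0,\varphi)\in\operatorname{int}\mathcal P$ and $\mathcal P$ is invariant under $(\eta,\xi,\varphi)\mapsto(\lambda^2\eta,\lambda\xi,\varphi)$. For the second, take $c_\pm=(u\pm\varepsilon y)/2$ and $t_\pm=\pm1/\varepsilon$ in (2). Both minima are attained, since $\eta\in K$ and $z\in C$.

The function $F_\varphi$ is convex, satisfies $F_\varphi(\lambda\xi)=\lambda^2F_\varphi(\xi)$, and is positive for $\xi\ne0$. Conic duality, with the strictly feasible point $(\varphi,0,\varphi)$, gives

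$$Q(\varphi,y)=\sup_\xi\big(2\langle y,\xi\rangle-F_\varphi(\xi)\big). \tag{3}$$

*Step 1: $Q(\varphi,\cdot)$ is a quadratic form.* Given $\xi_1,\xi_2$, choose corresponding minimizers $\eta_1,\eta_2$. By Lemma 4 for the tree with two edges, there is $\kappa\in B$ such that

$$x_0^2\varphi+2x_0x_1\xi_1+2x_0x_2\xi_2+x_1^2\eta_1+x_2^2\eta_2+2x_1x_2\kappa\in K\qquad\forall\,x\in\mathbb R^3.$$

Setting $x=(t,1,\pm1)$ gives $(\eta_1+\eta_2\pm2\kappa,\ \xi_1\pm\xi_2,\ \varphi)\in\mathcal P$. Therefore

$$F_\varphi(\xi_1+\xi_2)+F_\varphi(\xi_1-\xi_2)\le2F_\varphi(\xi_1)+2F_\varphi(\xi_2).$$

The same inequality for the pair $\xi_1\pm\xi_2$ is the reverse inequality. Thus $F_\varphi$ is continuous and satisfies the parallelogram law, so it is a positive definite quadratic form. By (3), $Q(\varphi,\cdot)$ is a quadratic form too.

*Step 2: the product.* For each $y$, the function $Q(\cdot,y)$ is concave on $\operatorname{int}K$, hence differentiable almost everywhere. Choose a point $\varphi_0$ at which it is differentiable for every $y$ that is a basis vector of $B^*$ or a sum of two basis vectors. By Step 1, it is differentiable at $\varphi_0$ for every $y$, and its gradient $z(y)\in B^*$ is a quadratic function of $y$. Write $z(y)=y\circ y$, with $\circ$ commutative and bilinear.

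Every minimizer in the definition of $Q(\varphi_0,y)$ is a supergradient at $\varphi_0$. So $z(y)$ is the unique minimizer, and in particular $y\circ y\in C$. Shifting all $t_i$ in (2) by $\lambda$ gives

$$z(y+\lambda u)=z(y)+2\lambda y+\lambda^2u.$$

Hence $u\circ y=y$.

*Step 3: if $(u,y,z)\in\mathcal M$ and $y\in C$, then $(u,y,z)\in\mathcal M_+$.* The dual of $\mathcal M_+$ consists of the quadratic polynomials $p$ with $p(t)\in K$ for $t\ge0$. For such a $p$, the quartic $p(t^2)$ is $K$-valued. By (1) it equals $g(1,t,t^2)$ for a $K$-valued quadratic map $g$.

Since $p(t^2)$ is even, we may average $g$ with its image under $x_1\mapsto-x_1$. Then $g=g_0(x_0,x_2)+x_1^2v$, where $g_0$ is $K$-valued and $v\in K$. So $p(t)=g_0(1,t)+tv$. The pairing of $(u,y,z)$ with the first summand is nonnegative, and its pairing with the second is $\langle y,v\rangle\ge0$. Since $\mathcal M_+$ is closed, the claim follows.

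*Step 4.* Let $c\in C$. By Step 3, $(u,c,c\circ c)$ has a representation (2) with all $t_i\ge0$. Minimality of $c\circ c$ forces $c_\infty=0$. With $\lambda=\max_it_i$ we obtain

$$\lambda c-c\circ c=\sum_it_i(\lambda-t_i)c_i\in C.$$

By Lemma 5, $C$ is symmetric, and so is its dual $K$. □

## 3 The Albert Cone

We write $\mathbb O=\mathbb H\oplus\mathbb H\ell$, with quaternion units $\mathbf i,\mathbf j,\mathbf k$. For $a,b\in\mathbb H$,

$$a(b\ell)=(ba)\ell,\qquad(b\ell)a=(b\bar a)\ell,\qquad\overline{b\ell}=-b\ell .$$

We use the following standard facts [5, Chapter V; 8].

Any two octonions lie in a subalgebra isomorphic to $\mathbb H$. If the entries of $v\in\mathbb O^3$ lie in such a subalgebra, then $vv^*$ belongs to the Albert cone.

The adjugate $X^\#$ of an element $X$ of the Albert cone also lies in the cone, and it vanishes exactly when $X$ has rank at most one. For distinct $r,s,t$, its entries are

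$$X^\#_{tt}=X_{rr}X_{ss}-|X_{rs}|^2,\qquad X^\#_{st}=X_{sr}X_{rt}-X_{rr}X_{st}. \tag{4}$$

The cone of $H_2(\mathbb O)$ is isomorphic to $\mathcal Q_{10}$, and it contains the principal $2\times2$ blocks of $X^\#$. By (4),

$$\begin{pmatrix}\alpha&w^*\\ w&Y\end{pmatrix}\text{ is in the Albert cone}\ \Longrightarrow\ \alpha Y-ww^*\text{ is in the cone of }H_2(\mathbb O). \tag{5}$$

### 3.1 Sextics

**Theorem 7.** *There is a binary sextic with values in the Albert cone that is not SOS.*

*Proof.* Suppose not. By Lemma 4, $X_T$ is exact for the star $T$ with center $0$ and leaves $1,2,3$. On its three lines prescribe the maps $v_jv_j^*$, where

$$v_1=(x_0,\,x_1,\,0)^\top,\qquad v_2=(x_0,\,0,\,x_2)^\top,\qquad v_3=(-x_0\mathbf i-x_3\ell,\ x_3,\ x_3\mathbf k)^\top .$$

These maps take values in the cone; the entries of $v_3$ lie in the algebra generated by $x_0\mathbf i+x_3\ell$ and $\mathbf k$. All three equal $x_0^2E_{11}$ at the center. So they extend to a quadratic map on $\mathbb R^4$ with values in the cone.

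Put $x'=(x_1,x_2,x_3)$. In the block notation of (5), the extension has

$$\alpha=x_0^2+m(x'),\qquad w=x_0\,\xi(x')+\zeta(x'),\qquad Y=Y(x'),$$

where $m,\zeta,Y$ are quadratic and $\xi=(x_1+x_3\mathbf i,\ x_2+x_3\mathbf j)^\top$. At the three unit vectors $x'$, the prescribed data give $Y=\xi\xi^*$, and they give $\zeta=0$, $\zeta=0$ and $\zeta=(\ell,\mathbf k\ell)^\top$, respectively. By (5),

$$x_0^2\,(Y-\xi\xi^*)-x_0\,(\xi\zeta^*+\zeta\xi^*)+(mY-\zeta\zeta^*)$$

always lies in the cone of $H_2(\mathbb O)$. The leading coefficient is thus a quadratic map in $x'$ with values in a pointed cone. It vanishes on a basis, so it is zero. The coefficient of $x_0$ must then vanish as well. In particular, $\xi_1\bar\zeta_2+\zeta_1\bar\xi_2=0$.

Let $h_r\ell$ be the $\mathbb H\ell$-component of $\zeta_r$. The $\mathbb H\ell$-component of the last equation is

$$h_1\,(x_2+x_3\mathbf j)=h_2\,(x_1+x_3\mathbf i). \tag{6}$$

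The prescribed values of $\zeta$ show that, for some quaternions $a,b,c,a',b',c'$,

$$h_1=ax_1x_2+bx_1x_3+cx_2x_3+x_3^2,\qquad h_2=a'x_1x_2+b'x_1x_3+c'x_2x_3+\mathbf kx_3^2 .$$

In (6), the coefficients of $x_1x_2^2$, $x_2^2x_3$, $x_1^2x_2$ and $x_1^2x_3$ give $a=c=a'=b'=0$. The coefficients of $x_1x_2x_3$, $x_1x_3^2$ and $x_2x_3^2$ then give

$$b=c',\qquad b\,\mathbf j=\mathbf k,\qquad c'\,\mathbf i=1 .$$

The last two equations say that $b=\mathbf i$ and $c'=-\mathbf i$, which contradicts the first. □

### 3.2 Quartics

To treat quartics we first reduce to forms whose values have rank at most one. For matrices this reduction comes from spectral factorization. We obtain it for every symmetric cone by running the classical Schur–Nevanlinna algorithm [1] in a Jordan algebra.

Let $J$ be a Euclidean Jordan algebra with cone $K$. A *measure* is a finite sum $\mu=\sum_ic_i\delta_{t_i}$ with $c_i\in K$ and $t_i\in\mathbb R$. Its moments are $\mu_j=\sum_it_i^jc_i$.

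**Lemma 8.** *Let $n\ge0$. Among the measures whose moments of orders less than $2n$ equal those of a given measure, there is one whose moment of order $2n$ is least in the order of $K$.*

*Proof.* We use induction on $n$, for all $J$ simultaneously. For $n=0$, take the zero measure.

Let $n\ge1$. All competing measures have the same mass $\mu_0$, so their weights lie in the face generated by $\mu_0$. This face is the cone of a subalgebra. Passing to it and applying an automorphism of the cone, we may assume that $\mu_0=e$.

Put $S_\mu(z)=\sum_ic_i/(z-t_i)$. The map $w\mapsto-w^{-1}$ is an automorphism of the tube $J+i\operatorname{int}K$ [5, Theorem X.1.1]. The function $-S_\mu$ maps the upper half-plane into the tube, and therefore so does the real rational function $S_\mu^{-1}$.

A real scalar rational function that preserves the upper half-plane has only real simple poles, with negative residues. Apply this to $\langle S_\mu^{-1},v\rangle$ for all nonzero $v\in K$. Since $S_\mu^{-1}=ze-\mu_1+O(1/z)$ at infinity, there is a measure $\mu'$ with

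$$S_\mu(z)^{-1}=ze-\mu_1-S_{\mu'}(z). \tag{7}$$

Conversely, take any $\mu_1\in J$ and any measure $\mu'$. The right side of (7) maps the upper half-plane into the tube. By the same argument, its inverse is $S_\mu$ for a measure $\mu$ with mass $e$ and first moment $\mu_1$. Thus (7) is a bijection $\mu\leftrightarrow(\mu_1,\mu')$.

Write $zS_\mu=e+h$ with $h=\sum_{j\ge1}\mu_jz^{-j}$, and expand $(e+h)^{-1}=e-h+h^2-\cdots$. This gives

$$\mu_j=\mu'_{j-2}+R_j(\mu_1,\dots,\mu_{j-1})\qquad(j\ge2)$$

for certain polynomial maps $R_j$. Hence fixing $\mu_1,\dots,\mu_{2n-1}$ amounts to fixing $\mu_1$ and the moments of $\mu'$ of orders less than $2n-2$. Then $\mu_{2n}-\mu'_{2n-2}$ is fixed, and the induction hypothesis applies to $\mu'$. □

**Proposition 9.** *Let $K$ be symmetric. Every $K$-valued binary form is a finite sum of $K$-valued binary forms all of whose values have rank at most one.*

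*Proof.* Let $P$ be the proper cone of $K$-valued polynomials $p=\sum_{j\le2n}p_jt^j$. Its dual $P^*$ is the closure of the convex set of moment vectors $(\mu_0,\dots,\mu_{2n})$. So every interior point of $P^*$ is a moment vector.

Every element of $P$ is a sum of extreme elements, and extreme rays are limits of exposed rays [17, Section 18]. It therefore suffices to treat a $p$ that spans an exposed ray. A linear change of the two homogeneous variables moves any point to $t=\infty$, so we need only show that $p_{2n}$ has rank at most one. Assume that $p_{2n}\ne0$.

Let $(y,z)\in P^*$ expose the ray, where $z$ is the coordinate dual to $p_{2n}$. This functional is positive on every nonzero element of $P$ with leading coefficient zero. Hence $(y,z+e)\in\operatorname{int}P^*$, and $y$ is the vector of lower moments of a measure. Let $z^*$ be the least moment of order $2n$ given by Lemma 8.

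If $(y,z')\in P^*$, then the open segment from $(y,z')$ to $(y,z+e)$ consists of moment vectors, so $z'-z^*\in K$. Consequently

$$\{z'\mid(y,z')\in P^*\}=z^*+K .$$

Conic duality, with the strictly feasible point $(y,z+e)$, now gives for every $\varphi\in K$

$$\min\{\langle(y,z),p'\rangle\mid p'\in P,\ p'_{2n}=\varphi\}=\langle z-z^*,\varphi\rangle ,$$

and the minimum is attained. It is zero for $\varphi=p_{2n}$.

Suppose that $p_{2n}=\varphi_1+\varphi_2$ with $\varphi_1,\varphi_2\in K$. Since $z-z^*\in K$, the minimum is also zero for $\varphi_1$. The minimizer lies on the exposed ray, so $\varphi_1$ is a multiple of $p_{2n}$. Thus $p_{2n}$ is extreme in $K$, that is, it has rank one. □

**Lemma 10.** *Let $K$ be the Albert cone. Any five elements of $K$ of rank at most one lie in a subspace $W$ such that $W\cap K$ is a special symmetric cone in $W$.*

*Proof.* Call the elements $a_1,\dots,a_5$. If their sum is singular, they lie in a face isomorphic to $\mathcal Q_{10}$, and we are done.

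Otherwise $\det(\sum_j\lambda_ja_j)$ is a nonzero cubic form. It is affine in each $\lambda_j$, because $a_j^\#=0$. Hence some three of the elements, say $a_1,a_2,a_3$, have an invertible sum. After an automorphism of $K$, this sum is $e$. Each of the three has trace at most one, and their traces add up to three. So they are primitive idempotents and form a Jordan frame. After an automorphism of the algebra, $a_j=E_{jj}$ for $j\le3$.

If $a_4\ne0$, permute the frame so that $(a_4)_{11}>0$. The group $\operatorname{Spin}(8)$ of automorphisms fixing the frame is transitive on pairs of unit octonions in positions $(2,1)$ and $(3,1)$ [8]. So we can make these two entries of $a_4$ real. By (4) and $a_4^\#=0$, the whole matrix $a_4$ is then real.

If $a_5\ne0$, it has a positive diagonal entry. By (4), all its entries lie in the algebra generated by the other two entries in that row, hence in a subalgebra $\mathbb H'\cong\mathbb H$. Take $W=H_3(\mathbb H')$. □

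**Theorem 11.** *Every binary quartic with values in the Albert cone is SOS.*

*Proof.* By Proposition 9 we may assume that all values of the quartic $p$ have rank at most one. By interpolation, all its values lie in the span of five of them. By Lemma 10, $p$ takes values in a special symmetric cone contained in the Albert cone. Now apply Proposition 2. □

*Proof of Theorem 1 for $k=2$.* A product of cones has the property in question if and only if each factor does. Sufficiency follows from Proposition 2 and Theorem 11. Necessity follows from Theorems 6 and 7, since the property descends to smaller degrees. □

## 4 Application to Multivariate Functions

Let $X\subset\mathbb P^N$ be a real irreducible projective variety that lies in no hyperplane and whose real points are Zariski dense. It has *minimal degree* if $\deg X=1+\operatorname{codim}X$. By [3, Theorem 1.1], this holds if and only if every quadratic form that is nonnegative on $X(\mathbb R)$ is a sum of squares of linear forms on $X$. That theorem is the case $K=\mathbb R_+$ of the next one, and we use it in the proof.

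**Theorem 12.** *Let $X$ be as above, and let $K$ be a proper cone. Then $X(\mathbb R)$ is exact for $K$ if and only if at least one of the following holds:*

*(i) $X=\mathbb P^N$;*

*(ii) $X$ has minimal degree and $K$ is simplicial;*

*(iii) $X$ is a plane conic and $K$ is symmetric;*

*(iv) $X$ is a rational normal curve and $K$ is special symmetric.*

*Proof.* Case (i) is trivial, and case (ii) follows from [3], one coordinate at a time. A rational normal curve with a real point is equivalent over $\mathbb R$ to $\nu(\mathbb P^1)$, so (iii) and (iv) follow from the binary case of Theorem 1.

For necessity, call $K'$ a *retract* of $K$ if there are linear maps $\alpha,\beta$ with $\alpha K'\subset K$, $\beta K\subset K'$ and $\beta\alpha=\mathrm{id}$. Exactness for $K$ implies exactness for its retracts. As $\mathbb R_+$ is a retract of every proper cone, $X$ has minimal degree.

Put $d=\dim X$ and $\delta=\deg X$, so that $N=d+\delta-1$. If $\delta=1$, we have (i), so let $\delta\ge2$. Cutting $X$ by $d-1$ suitable real hyperplanes gives an irreducible nondegenerate curve of degree $\delta$ in $\mathbb P^\delta$ with dense real points; see the proof of [3, Proposition 3.2]. This is a rational normal curve, and it is exact by Lemma 3(b). Hence $K$ is symmetric, and it is special if $\delta\ge3$. If $d=1$, we have (iii) or (iv).

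It remains to show that $d=1$ when $K$ is not simplicial. In that case the Jordan algebra of $K$ contains a subalgebra isomorphic to $\mathbb S_2$. By self-duality, the orthogonal projection onto it maps $K$ into its cone. So $X(\mathbb R)$ is exact for the $2\times2$ semidefinite cone.

A nonnegative quadratic form on the Segre variety $X\times\mathbb P^1\subset\mathbb P^{2N+1}$ can be written as $w^\top q(x)w$, with $q$ a quadratic map that is positive semidefinite on $X(\mathbb R)$. By exactness we may assume that $q$ is positive semidefinite everywhere. The form is then a sum of squares, because $\mathbb P^N\times\mathbb P^1$ has minimal degree. By [3] again, $X\times\mathbb P^1$ has minimal degree. Its degree is $(d+1)\delta$ and its codimension is $d+2\delta-2$. Therefore $(d-1)(\delta-1)=0$, and $d=1$. □

*Proof of Theorem 1 for $k\ge3$.* By (1), the question is whether the Veronese variety $\nu(\mathbb P^{k-1})$ is exact. It is neither a linear space nor a curve, so only case (ii) of Theorem 12 can apply. By Hilbert's theorem, it has minimal degree exactly when $k=3$ and $2n=4$. In that case the coordinatewise product on $\mathbb R^r$ serves for all forms. □

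Applied to a quadric hypersurface, Theorem 12 determines when Finsler's lemma holds for cone valued maps.

**Corollary 13.** *Let $f$ be an indefinite quadratic form of rank at least three on $\mathbb R^k$, and let $K$ be a proper cone. Consider the following statement: for every quadratic map $q$ that is $K$-valued on $\{f=0\}$, there is $b\in B$ such that $q-fb$ is $K$-valued everywhere. For $k=3$ it holds if and only if $K$ is symmetric. For $k\ge4$ it holds if and only if $K$ is simplicial.*

*Proof.* The quadric is irreducible, has dense real points and has minimal degree. The quadratic forms vanishing on it are the multiples of $f$. Now apply Theorem 12. □

## 5 Exact Multiplications

So far we have been free to choose the multiplication. We now fix it, and show that Proposition 2 accounts for every multiplication that is exact in all degrees.

Suppose that $K$ is the cone of a Euclidean Jordan algebra on $B$. Give $A$ the inner product $\langle a,b\rangle_A=\langle e,a\diamond b\rangle$, and define the operator $\Lambda$ of [16] by

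$$\langle\Lambda(y)a,b\rangle_A=\langle y,a\diamond b\rangle .$$

Then $\Lambda(e)=I$, and $\Lambda(c)\succcurlyeq0$ for $c\in K$. We say that $\diamond$ *contains a faithful representation* if some subspace $A'\subset A$ is invariant under all $\Lambda(y)$ and $y\mapsto\Lambda(y)|_{A'}$ is an injective Jordan homomorphism.

**Theorem 14.** *Let $K$ be a proper cone and $\diamond$ a $K$-multiplication. Every $K$-valued univariate polynomial is $\diamond$-SOS if and only if $K$ is special symmetric and $\diamond$ contains a faithful representation. Any Euclidean Jordan algebra structure with cone $K$ may be used in this condition.*

*Proof.* Sufficiency is Proposition 2, applied to $A'$.

For necessity, $K$ is special symmetric by Theorem 1. Fix a Jordan structure with cone $K$. If $y=\sum_i\lambda_ic_i$ is a spectral decomposition, then

$$D(y)\stackrel{\rm def}=\Lambda(y^2)-\Lambda(y)^2=\sum_i(\lambda_iI-\Lambda(y))\,\Lambda(c_i)\,(\lambda_iI-\Lambda(y))\succcurlyeq0 .$$

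This is Kadison's inequality [11]. We look for an invariant subspace on which it is an equality.

Let $U(y)=2L(y)^2-L(y^2)$ be the quadratic representation, which maps $K$ into $K$. Let $T$ be the tree whose vertices are the words $w$ of length at most $\dim A$ in a fixed basis of $B$, with an edge from $w$ to $ws$ for each basis element $s$. Put $\varphi_\emptyset=e$ and $\varphi_{ws}=U(s)\varphi_w$. On the line of that edge, prescribe the $K$-valued map

$$U(x_we+x_{ws}s)\varphi_w=x_w^2\,\varphi_w+2x_wx_{ws}\,s\circ\varphi_w+x_{ws}^2\,\varphi_{ws}.$$

These maps agree at the vertices. By Lemma 4 there are vectors $a_{w,r}\in A$ with

$$\sum_ra_{w,r}\diamond a_{w,r}=\varphi_w,\qquad\sum_ra_{w,r}\diamond a_{ws,r}=s\circ\varphi_w .$$

For each edge we obtain

$$\sum_r\Big(\|a_{ws,r}-\Lambda(s)a_{w,r}\|_A^2+\langle D(s)a_{w,r},a_{w,r}\rangle_A\Big)=\langle e,U(s)\varphi_w\rangle-2\langle s,s\circ\varphi_w\rangle+\langle s^2,\varphi_w\rangle=0,$$

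because all three inner products on the right equal $\langle s^2,\varphi_w\rangle$. Hence $a_{ws,r}=\Lambda(s)a_{w,r}$ and $D(s)a_{w,r}=0$.

Let $A_j$ be the span of the vectors $a_{w,r}$ with $w$ of length at most $j$. Since $A_0\ne0$, there is $j<\dim A$ with $A_{j+1}=A_j$. The subspace $A'=A_j$ is invariant under every $\Lambda(y)$.

For $a\in A'$, the positive semidefinite quadratic form $y\mapsto\langle D(y)a,a\rangle_A$ vanishes on a basis, so it is zero. Thus $\Lambda(y^2)=\Lambda(y)^2$ on $A'$. Finally, if $\Lambda(y)$ vanishes on $A'$, then

$$\langle y^2,e\rangle=\sum_r\langle\Lambda(y^2)a_{\emptyset,r},a_{\emptyset,r}\rangle_A=0,$$

and $y=0$. □

The next corollary concerns the cone that arises from the curvature constraints in [16].

**Corollary 15.** *Let $m\ge2$. The least dimension of $A$ for which some $\mathcal Q_{m+1}$-multiplication on $A$ represents all $\mathcal Q_{m+1}$-valued univariate polynomials as sums of squares lies between $2^{\lfloor m/2\rfloor}$ and $2^{\lfloor m/2\rfloor+1}$.*

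*Proof.* The Jordan algebra has a basis $e,s_1,\dots,s_m$ with $s_i\circ s_j=\delta_{ij}e$. By Theorem 14, a nonzero subspace of $A$ carries $m$ anticommuting involutions, so its dimension is at least $2^{\lfloor m/2\rfloor}$. Conversely, there are $m$ anticommuting Hermitian involutions of order $2^{\lfloor m/2\rfloor}$. Write them as real symmetric matrices of twice that order, and apply Proposition 2. □

## 6 Conclusion

The results above concern sum of squares descriptions, and they do not rule out semidefinite descriptions of other kinds. For instance, membership of $p(t)$ in any symmetric cone, including the Albert cone, is equivalent to $L(p(t))\succcurlyeq0$, and matrix factorization applies to that condition.

Some questions about a fixed multiplication in a fixed degree are not settled here. In Theorem 11 the multiplication depends on the quartic, and we do not know whether one finite dimensional multiplication serves for all of them. Corollary 15 assumes exactness in all degrees, and we have not determined the least dimension when the degree is bounded. Finally, degree two is trivial when the multiplication may vary. For a fixed multiplication it is related to finite dimensional realizations of operator systems [6], which we have not treated.
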